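\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rf}{\mathrm{ref}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hth}{\hat{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{The $\pi^2/6$ Pathway Without Contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that is retrained on its own output may deteriorate without bound, a failure known as \textbf{Model Collapse}. \citet{DD} showed that, in exponential families, successive estimates converge jointly to a sequential Gaussian process. From this they deduced that the variance grows linearly under the \textit{discard} workflow, and by a factor of at most $\pi^2/6$ under the \textit{augment} workflow. Their proof finds the limit law of a likelihood ratio, establishes contiguity, and applies Le Cam's third lemma. In this work, we replace those three stages by one elementary inequality. Because the log-partition function is convex, the likelihood ratio is \textit{bounded} wherever the statistics under study are bounded, and so it suffices to integrate it against test functions of compact support. The argument applies to arbitrary estimators with a centered Gaussian limit on real data, and it allows singular covariances. As an application, we show that the variance factor of the \textit{augment-subsample} workflow, which Dey and Donoho studied by simulation, increases to $\pi^2/2-2$.
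\end{abstract}

\section{Introduction}

The output of one generative model increasingly ends up in the training data of the next. How much harm this does depends on the workflow. If each model is trained only on the output of its predecessor (\textit{discard}), errors pile up indefinitely \citep{Shumailov}. If each model is trained on all the data produced so far, real and synthetic (\textit{augment}), then in linear regression the excess risk never exceeds $\pi^2/6$ times its initial value \citep{Gerstgrasser}.

\citet[Theorem 5.1]{DD} traced both phenomena to a single limit theorem, valid across exponential families and weighting schemes. It has two parts. Part (a) is a central limit theorem for the scores and estimates in a reference world where every data point is real. Part (b) describes the actual world. There the limit is generated by the same rules, except that each score is shifted by a multiple of the previous estimation error. The substance of the theorem is the passage from (a) to (b), which they carry out with Le Cam's theory of contiguity. Since the conclusion is so simple, one may ask:

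\paragraph{Question 1:} \textit{Can one pass from (a) to (b) directly, without finding the limit law of the likelihood ratio and without proving contiguity first?}

\vspace{0.4cm}
\noindent
The theorem also covers the \textit{augment-subsample} workflow, in which each model is trained on a fixed-size random sample of the accumulated data. Dey and Donoho simulated this case, and left it undecided whether the variance levels off or slowly diverges. This suggests a second question:

\paragraph{Question 2:} \textit{Can the limit be made explicit enough to decide this?}

\vspace{0.4cm}
\noindent
We answer both questions affirmatively. The first is our main concern.

\section{Related works and our contributions}

\subsection{Prior works}

The only proof of the general theorem that we know of is the original one \citep[Appendix A]{DD}. Related results concern particular estimators or models. \citet{Kazdan} compute limiting moments for the univariate Gaussian under \textit{augment}, and study \textit{augment-subsample} experimentally. \citet{BS} prove non-asymptotic error bounds for maximum likelihood under \textit{augment}, by expanding the likelihood equations. \citet{Amin} recover the constant $\pi^2/6$ in mean estimation. \citet{He} study weighted training when fresh real data arrive at every generation. These results do not give the joint limit for general estimators and weights.

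The method of computing under a convenient law and reweighting by a likelihood ratio goes back, in asymptotic statistics, to \citet{LeCam}; see \citet[Chapter 6]{vdV}. Sampling from a fitted model is the parametric bootstrap, and the joint limit theorems of \citet{GR} anticipate the first generations of \textit{discard}. Sequential Gaussian limits also arise for batched adaptive experiments \citep{HP,CN}.

\subsection{Our contributions}

We prove the theorem of Dey and Donoho, restated below as Theorem \ref{thm:main}, by a shorter and more elementary route. The passage from (a) to (b) takes about a page (Appendices \ref{app:dens} and \ref{app:compare}). It uses convexity, Taylor's theorem, the ordinary law of large numbers and central limit theorem, and the density of a shifted Gaussian.

The likelihood ratio, its quadratic approximation and the Gaussian shift all occur in \citet{DD}. Testing against compactly supported functions is a classical device, similar in spirit to localization in the theory of Girsanov transformations. Our contribution is to combine this device with the convexity of the log-partition function, which removes the rest of the original argument. Section \ref{sec:onproof} compares the two proofs step by step. Lemmas \ref{lem:rec} and \ref{lem:var} answer Question 2, and play no part in the proof of the theorem.

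\section{Background}

\subsection{Notations}

The true parameter is $\theta_0\in\R^d$. A data point is $Z=(X,Y)$, where the feature $X$ is a $d_\eta\times d$ matrix. We write $\E_0$ for expectation over one real data point, and $\|\cdot\|$ for the Euclidean or operator norm. All limits are taken as the batch size $n$ tends to infinity, with the number $G$ of generations fixed.

\subsection{Preliminaries}

\paragraph{Exponential family model.} Given $X$ and $\theta$, the response has density
\[
p(y\mid X\theta)=\exp\big(\theta^\top X^\top T(y)-A(X\theta)\big)
\]
with respect to a fixed base measure. The log-partition function $A$ is convex. In the interior of its domain it is smooth, and $\nabla A$ and $\nabla^2A$ are the mean and covariance of $T(Y)$. Hence the score $X^\top(T(Y)-\nabla A(X\theta_0))$ of a real data point has mean zero and covariance
\[
V=\E_0\big[X^\top\nabla^2A(X\theta_0)X\big].
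\]
This matrix appears in the statement of the theorem and is understood to be finite. It may be singular.

\paragraph{The general workflow.} First draw a random seed, which holds any randomization used in training, and put $\hth_0=\theta_0$. At generation $g=1,2,\dots$, given the past, draw a batch $\cD_g$ of $n$ iid points $Z_{g,i}=(X_{g,i},Y_{g,i})$ with
\[
X_{g,i}\sim H,\qquad Y_{g,i}\mid X_{g,i}\sim p(\cdot\mid X_{g,i}\hth_{g-1}).
\]
Then compute a parameter value $\hth_g$ as a measurable function of the seed and the corpus $\cZ_g=(\cD_1,\dots,\cD_g)$. We denote this \textit{actual} law by $\PP$. Under the \textit{reference} law $\PP^\rf$ the estimation rules are the same, but every batch is drawn with $\theta_0$ in place of $\hth_{g-1}$, so that all the points are iid. The statistics of interest are
\[
W_{n,T}(g)=\frac1{\sqrt n}\sum_{i=1}^nX_{g,i}^\top\big(T(Y_{g,i})-\nabla A(X_{g,i}\theta_0)\big),
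\qquad
W_{n,\Theta}(g)=\sqrt n\,(\hth_g-\theta_0).
\]
We list them in the order in which they are produced:
\[
S_n=\big(W_{n,T}(1),W_{n,\Theta}(1),\dots,W_{n,T}(G),W_{n,\Theta}(G)\big).
\]

\subsection{Assumptions}

\paragraph{Assumption 1.} The feature law $H$ is the same at every generation, and all its moments are finite.

\paragraph{Assumption 2.} There are $r>0$ and a function $h\ge0$, with all moments finite under $H$, such that the third partial derivatives of $A$ at $X\theta$ exist and are at most $h(X)$ in absolute value whenever $\|\theta-\theta_0\|\le r$.

\paragraph{Assumption 3.} On real data the estimators are asymptotically linear, with weights $\omega_{k,g,i}$ that may be random. That is, for each $k\ge1$,
\begin{equation}\label{eq:aal}
W_{n,\Theta}(k)=J_{n,k}^{-1}\,\frac1{k\sqrt n}\sum_{g=1}^k\sum_{i=1}^n\omega_{k,g,i}\,\ell(Z_{g,i})+o_{\PP^\rf}(1),
\qquad \E_0\,\ell(Z)=0.
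\end{equation}
For an M-estimator, $\ell$ is the gradient of the loss at $\theta_0$, and $J_{n,k}$ is the weighted empirical Hessian up to sign. The usual provisos for a central limit theorem are understood. Under $\PP^\rf$:
\begin{enumerate}
\item[(i)] $\E_0\|\ell(Z)\|^2<\infty$, and $J_{n,k}$ tends in probability to a constant invertible matrix;
\item[(ii)] the weights attached to $Z_{g,i}$ depend only on the seed and on the points that precede $Z_{g,i}$ in the lexicographic order of $(g,i)$;
\item[(iii)] the averages $n^{-1}\sum_i\omega_{k,g,i}$ and $n^{-1}\sum_i\omega_{j,g,i}\,\omega_{k,g,i}$ tend in probability to constants, and $n^{-1/2}\max_i|\omega_{k,g,i}|$ tends in probability to $0$.
\end{enumerate}

\paragraph{Comments on assumptions.} These are the assumptions of \citet{DD}, with (i)--(iii) written out. Dey and Donoho ask only that each weight be independent of its own data point. Their proof of (a) then invokes the central limit theorem for weights chosen independently of all the data, a case that (ii) includes. Some such provisos are needed for (a) to be true, as the weighted mean in the $\cN(\theta,1)$ model with $\theta_0=0$ shows:
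\begin{itemize}
\item With \textit{discard} weights for even $n$ and \textit{augment} weights for odd $n$, the reference law of $W_{n,\Theta}(2)$ alternates between $\cN(0,1)$ and $\cN(0,1/2)$.
\item The weight $\omega_i=1+\frac12\prod_{j\ne i}\sign Y_j$ is independent of $Y_i$, yet with these weights $|\hth_1|$ tends to $\frac12\E_0|Y|>0$.
\end{itemize}
The provisos cost nothing in part (b), because we deduce (b) from (a) without using Assumption 3. Thus (b) is proved under \textit{every} reading of that assumption for which (a) is true.

\section{Main results}

\subsection{Main Theorem}

\begin{theorem}[\citealp{DD}]\label{thm:main}
Let Assumptions 1, 2 and 3 hold, and fix $G\ge1$.
\begin{enumerate}
\item[(a)] Under $\PP^\rf$, $S_n$ converges in distribution to a centered Gaussian vector
$S^\rf=(W_T^\rf(g),W_\Theta^\rf(g))_{g=1}^G$.
\item[(b)] Under $\PP$, $S_n$ converges in distribution to the centered Gaussian vector
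$S=(W_T(g),W_\Theta(g))_{g=1}^G$ built from $W_\Theta(0)=0$ by the following rules, for $g=1,\dots,G$.
\begin{itemize}
\item Set $W_T(g)=W_T^\rf(g)+VW_\Theta(g-1)$, where $W_T^\rf(g)\sim\cN(0,V)$ is independent of the earlier coordinates of $S$.
\item Draw $W_\Theta(g)$ from the conditional law of $W_\Theta^\rf(g)$ given the earlier coordinates of $S^\rf$, evaluated at the earlier coordinates $W_T(1),W_\Theta(1),\dots,W_T(g)$ of $S$.
\end{itemize}
\end{enumerate}
\end{theorem}

\paragraph{Remark.} Three points deserve mention.
\begin{enumerate}
\item The conditional law in the second rule is given by Gaussian regression, with a pseudo-inverse if necessary. Its mean is linear in the conditioning values and its covariance is constant. So $S$ is a linear function of independent centered Gaussians, and only the convergence in (b) needs proof.
\item Our proof shows more than is stated. Under Assumptions 1 and 2 alone, (a) implies (b) for arbitrary estimators.
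\item Contiguity becomes a consequence. Let $E_n$ be events determined by the seed and $\cZ_G$, with $\PP^\rf(E_n)\to0$. On $E_n$, redefine $\hth_G$ to be a fixed parameter other than $\theta_0$. This affects neither (a) nor the law of the seed and $\cZ_G$. By (b), the new estimator is consistent under $\PP$, so $\PP(E_n)\to0$.
\end{enumerate}

\subsection{Implication on estimation}

The conditional laws can be eliminated from the description of the limit.

\begin{lemma}[Linear recursion]\label{lem:rec}
Let $C_{k,g}=\Cov(W_\Theta^\rf(k),W_T^\rf(g))$. Then $S$ and $S^\rf$ can be realized together so that
\begin{equation}\label{eq:rec}
W_\Theta(k)=W_\Theta^\rf(k)+\sum_{g=1}^kC_{k,g}\,W_\Theta(g-1),\qquad 1\le k\le G.
\end{equation}
\end{lemma}

Now let $\hth_k$ be fitted on a subset $\cI_k$ of $\cZ_k$. For \textit{discard}, $\cI_k=\cD_k$. For \textit{augment}, $\cI_k=\cZ_k$. For \textit{augment-subsample}, $\cI_k$ consists of $n$ points of $\cZ_k$ chosen uniformly without replacement, independently for each $k$. Suppose that \eqref{eq:aal} takes the form
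\begin{equation}\label{eq:subset}
W_{n,\Theta}(k)=\frac{\sqrt n}{|\cI_k|}\sum_{Z\in\cI_k}\psi(Z)+o_{\PP^\rf}(1),
\end{equation}
where, on real data, $\psi(Z)$ has mean zero, finite covariance $V_\Theta$, and cross-covariance $I$ with the score. The last condition is the usual identity for a Fisher consistent estimator, and \citet[Appendix B]{DD} use it too.

\begin{lemma}[Three workflows]\label{lem:var}
In this setting, $\Var(W_\Theta(G))=\kappa_G\,V_\Theta$, where
\[
\kappa_G=\begin{cases}
G & \text{for discard},\\[2pt]
\sum_{g=1}^Gg^{-2}\ \uparrow\ \pi^2/6 & \text{for augment},\\[2pt]
3\sum_{g=1}^Gg^{-2}-2\ \uparrow\ \pi^2/2-2 & \text{for augment-subsample}.
\end{cases}
\]
\end{lemma}

The first two cases are Lemmas 5.2 and 5.3 of \citet{DD}. We have not seen the third elsewhere. Since $\pi^2/2-2\approx2.935$, \textit{augment-subsample} keeps an asymptotic efficiency above $34\%$ relative to $\hth_1$ at every generation.

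\section{On the proof of Theorem \ref{thm:main}}\label{sec:onproof}

\paragraph{Motivation.} The remainder in \eqref{eq:aal} is known to be small only under $\PP^\rf$. A central limit theorem under $\PP$ is therefore not enough, and the two laws have to be compared. The obstacle is that their likelihood ratio is unbounded, so that events which are negligible under one law might matter under the other. The original proof gets from (a) to (b) in six steps:
\begin{enumerate}
\item expand the log-likelihood ratio at the random estimates, and bound the remainder using their rate of convergence;
\item derive the limit law of the likelihood ratio;
\item show, by induction over the generations, that this limit has mean one;
\item deduce contiguity from Le Cam's first lemma;
\item apply Le Cam's third lemma;
\item factor the resulting Lebesgue density to recognize the two rules.
\end{enumerate}

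\paragraph{Convexity and compact support.} The likelihood ratio of batch $g$ has the exact form $\exp(u^\top t-B)$. Here $u$ and $t$ are blocks of $S_n$, and $B$ is a sum of gaps between the convex function $A$ and its tangent planes. Thus $B\ge0$, and the likelihood ratio can be large \textit{only where $S_n$ is large}. A compactly supported function of $S_n$ vanishes there. Moreover, the two rules already define a probability distribution, and convergence to a known probability distribution can be checked on compactly supported functions alone.

\paragraph{Proof architecture.} We write the density of the actual law with respect to the reference law twice, once for the data and once for the Gaussian vectors. On the support of the test function we compare the two by means of
\[
|e^{-a}-e^{-b}|\le|a-b|,\qquad a,b\ge0.
\]
This one inequality replaces Steps 2--5. Step 1 becomes Taylor's theorem on a fixed ball, in which the estimators do not appear. Step 6 becomes the formula for a shifted Gaussian, which requires no Lebesgue density. The last point matters in the most basic example: for maximum likelihood, $W_\Theta^\rf(1)=V^{-1}W_T^\rf(1)$, so $S^\rf$ has no Lebesgue density. The complete proof is in Appendix \ref{app:main}.

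\section{Discussion}

For the passage from real to synthetic data, the only facts needed about the model are that $A$ lies above its tangent planes and is locally quadratic. The only fact needed about the estimators is their limit on real data. Like the original theorem, our results concern limit distributions for fixed $G$, and the variances in Lemma \ref{lem:var} are those of the limits. For bounds in which $G$ grows with $n$, in the case of maximum likelihood under \textit{augment}, see \citet{BS}.

\begin{thebibliography}{99}
\small

\bibitem[Amin et~al.(2026)]{Amin}
K.~Amin, A.~Bie, W.~Kong, U.~Syed and S.~Vassilvitskii. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468, 2026.

\bibitem[Barzilai and Shamir(2025)]{BS}
D.~Barzilai and O.~Shamir. When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046, 2025.

\bibitem[Che and Namkoong(2023)]{CN}
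E.~Che and H.~Namkoong. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

\bibitem[Dey and Donoho(2024)]{DD}
A.~Dey and D.~Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.

\bibitem[Genest and R\'emillard(2008)]{GR}
C.~Genest and B.~R\'emillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 44(6):1096--1127, 2008.

\bibitem[Gerstgrasser et~al.(2024)]{Gerstgrasser}
M.~Gerstgrasser, R.~Schaeffer, A.~Dey, et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde. \textit{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[He et~al.(2025)]{He}
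H.~He, S.~Xu and G.~Cheng. Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049, 2025.

\bibitem[Hirano and Porter(2023)]{HP}
K.~Hirano and J.~R. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

\bibitem[Kazdan et~al.(2024)]{Kazdan}
J.~Kazdan, R.~Schaeffer, A.~Dey, M.~Gerstgrasser, R.~Rafailov, D.~Donoho and S.~Koyejo. Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713, 2024.

\bibitem[Le~Cam(1960)]{LeCam}
L.~Le~Cam. Locally asymptotically normal families of distributions. \textit{Univ. California Publ. Statist.}, 3:37--98, 1960.

\bibitem[Shumailov et~al.(2024)]{Shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson and Y.~Gal. AI models collapse when trained on recursively generated data. \textit{Nature}, 631:755--759, 2024.

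\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \textit{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The reference limit}\label{app:ref}

As in \citet{DD}, part (a) is the central limit theorem; we include the routine verification. We use Lindeberg's theorem in its conditional form \citep[Corollary 3.1 and the accompanying remarks]{HH}. It states that the row sums of an array of square-integrable martingale differences $D_{n,j}$ converge in distribution to $\cN(0,\sigma^2)$, for a constant $\sigma^2\ge0$, provided that for every $\varepsilon>0$
\[
\sum_j\E[D_{n,j}^2\mid\text{past}]\stackrel p\to\sigma^2,
\qquad
\sum_j\E[D_{n,j}^2\mathbf 1\{|D_{n,j}|>\varepsilon\}\mid\text{past}]\stackrel p\to0.
\]
(For weights independent of the data, the classical form suffices.)

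Work under $\PP^\rf$. Let $N_{n,k}=n^{-1/2}\sum_{g\le k}\sum_i\omega_{k,g,i}\,\ell(Z_{g,i})$. Stack the score and $\ell(Z)$ into a centered, square-integrable vector $v(Z)$. For fixed $a_k,b_k\in\R^d$,
\[
\sum_{k=1}^G\big(a_k^\top W_{n,T}(k)+b_k^\top N_{n,k}\big)=\frac1{\sqrt n}\sum_{g,i}c_{g,i}^\top v(Z_{g,i}),
\qquad
c_{g,i}=\Big(a_g,\ \sum_{k=g}^G\omega_{k,g,i}\,b_k\Big).
\]
By (iii), $\delta_n=n^{-1/2}\max\|c_{g,i}\|\stackrel p\to0$, and $n^{-1}\sum c_{g,i}c_{g,i}^\top$ tends in probability to a constant. We may drop any term with $\|c_{g,i}\|>\sqrt n$, since with probability tending to one there is none. By (ii), the terms are then square-integrable martingale differences. The sum of their conditional variances, $n^{-1}\sum c_{g,i}^\top\Var(v)\,c_{g,i}$, tends in probability to a constant. The Lindeberg sum is at most
\[
\tau(\varepsilon/\delta_n)\cdot\frac1n\sum_{g,i}\|c_{g,i}\|^2\stackrel p\to0,
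\qquad\text{where }\tau(x)=\E_0\big[\|v\|^2\mathbf 1\{\|v\|>x\}\big].
\]
By the Cram\'er--Wold device, $(W_{n,T}(k),N_{n,k})_{k\le G}$ has a centered Gaussian limit. Now \eqref{eq:aal}, (i) and Slutsky's lemma give (a).

From here on we use only (a) and Assumptions 1 and 2.

\subsection{Two densities}\label{app:dens}

We use the following consequence of Fubini's theorem twice. Suppose a sequence is drawn one term at a time, and the conditional law at each step is reweighted by a density. Then the joint law is reweighted by the product of these densities. Write $s=(t_1,u_1,\dots,t_G,u_G)$ for a point of $\R^{2dG}$, and put $u_0=0$.

\paragraph{The data.} By the form of $p$, drawing batch $g$ with parameter $\theta_0+u/\sqrt n$ instead of $\theta_0$ reweights its law by $\exp\big(u^\top W_{n,T}(g)-B_{n,g}(u)\big)$, where
\[
B_{n,g}(u)=\sum_{i=1}^n\left[A\Big(X_{g,i}\theta_0+\frac{X_{g,i}u}{\sqrt n}\Big)-A(X_{g,i}\theta_0)-\nabla A(X_{g,i}\theta_0)^\top\frac{X_{g,i}u}{\sqrt n}\right].
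\]
Since $A$ is convex, $B_{n,g}\ge0$. The actual workflow takes $u=W_{n,\Theta}(g-1)$. Hence, for bounded measurable $f$,
\begin{equation}\label{eq:data}
\E f(S_n)=\E^\rf\big[f(S_n)\Lambda_n(S_n)\big],
\qquad
\Lambda_n(s)=\exp\sum_{g=1}^G\big(u_{g-1}^\top t_g-B_{n,g}(u_{g-1})\big).
\end{equation}

\paragraph{The Gaussian vectors.} Under $\PP^\rf$, $W_{n,T}(g)$ is independent of the earlier coordinates of $S_n$, and it tends to $\cN(0,V)$ by the ordinary central limit theorem. So $W_T^\rf(g)$ is $\cN(0,V)$ and independent of the earlier coordinates of $S^\rf$. Therefore $S$ is drawn by the same steps as $S^\rf$, except that $t_g$ comes from $\cN(Vu_{g-1},V)$ instead of $\cN(0,V)$. The law $\cN(Vu,V)$ has density $t\mapsto\exp(u^\top t-\frac12u^\top Vu)$ with respect to $\cN(0,V)$, even for singular $V$, as one sees by comparing moment generating functions. Hence
\begin{equation}\label{eq:gauss}
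\E f(S)=\E\big[f(S^\rf)\Lambda(S^\rf)\big],
\qquad
\Lambda(s)=\exp\sum_{g=1}^G\big(u_{g-1}^\top t_g-\tfrac12u_{g-1}^\top Vu_{g-1}\big).
\end{equation}
This holds whichever versions of the conditional laws are used in the second rule.

\subsection{Comparing the densities}\label{app:compare}

Let $f$ be continuous, with $|f|\le1$ and $f(s)=0$ for $\|s\|>K$. Let $n\ge K^2/r^2$. If $\|s\|\le K$, then every $\|u_g\|\le K$, and $\sum_gu_{g-1}^\top t_g\le K^2/2$. Both $B_{n,g}(u)$ and $\frac12u^\top Vu$ are nonnegative, and $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$. As the random functions $B_{n,g}$ all have the same law, \eqref{eq:data} gives
\begin{equation}\label{eq:key}
\Big|\E f(S_n)-\E^\rf\big[f(S_n)\Lambda(S_n)\big]\Big|
\le G\,e^{K^2/2}\ \E\sup_{\|u\|\le K}\Big|B_{n,1}(u)-\tfrac12u^\top Vu\Big|.
\end{equation}
By Taylor's theorem and Assumption 2, the expectation on the right is at most
\[
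\frac{K^2}2\,\E\Big\|\frac1n\sum_{i=1}^nX_{1,i}^\top\nabla^2A(X_{1,i}\theta_0)X_{1,i}-V\Big\|
+\frac{d_\eta^{3/2}K^3}{6\sqrt n}\,\E_0\big[h(X)\|X\|^3\big].
\]
The first term tends to $0$ by the law of large numbers in $L^1$. So does the second, because $h(X)$ and $\|X\|$ have all moments.

The function $f\Lambda$ is continuous with compact support, hence bounded. So \eqref{eq:key}, part (a) and \eqref{eq:gauss} give, in turn,
\begin{equation}\label{eq:chain}
\lim_n\E f(S_n)=\lim_n\E^\rf\big[(f\Lambda)(S_n)\big]=\E\big[(f\Lambda)(S^\rf)\big]=\E f(S).
\end{equation}
Since the law of $S$ is a probability measure, this is convergence in distribution. Explicitly, let $\varphi$ be continuous with $|\varphi|\le1$, and let $\chi$ be continuous with compact support and $0\le\chi\le1$. Applying \eqref{eq:chain} to $\varphi\chi$ and to $\chi$ gives $\limsup_n|\E\varphi(S_n)-\E\varphi(S)|\le2(1-\E\chi(S))$, which can be made arbitrarily small. This proves (b). \qed

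\section{Implications on workflows}

\subsection{Proof of Lemma \ref{lem:rec}}

Let $V^+$ be the pseudo-inverse of $V$. Since $W_T^\rf(g)$ lies in the range of $V$, we have $C_{k,g}V^+V=C_{k,g}$. The residual
\[
R_k=W_\Theta^\rf(k)-\sum_{g\le k}C_{k,g}V^+W_T^\rf(g)
\]
is therefore uncorrelated with $W_T^\rf(g)$ for $g\le k$. It is independent of $W_T^\rf(g)$ for $g>k$, by Appendix \ref{app:dens}. By joint Gaussianity, $(R_k)_k$ is independent of $(W_T^\rf(g))_g$.

Conditioning on the coordinates before $W_\Theta^\rf(k)$ amounts to conditioning on the first $k$ scores and on $R_1,\dots,R_{k-1}$. So the second rule reads: draw $R_k$ given $R_1,\dots,R_{k-1}$, and add $\sum_{g\le k}C_{k,g}V^+t_g$. Both rules are thus obeyed by
\[
W_T(k)=W_T^\rf(k)+VW_\Theta(k-1),
\qquad
W_\Theta(k)=R_k+\sum_{g\le k}C_{k,g}V^+W_T(g).
\]
Substituting the first equation into the second gives \eqref{eq:rec}. \qed

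\subsection{Proof of Lemma \ref{lem:var}}

Conditions (ii) and (iii) are clear for \textit{discard} and \textit{augment}. For \textit{augment-subsample}, the selected indices are part of the seed, and Chebyshev's inequality for hypergeometric counts gives
\[
\frac{|\cI_k\cap\cD_g|}n\stackrel p\to\frac1k\quad(g\le k),
\qquad
\frac{|\cI_j\cap\cI_k\cap\cD_g|}n\stackrel p\to\frac1{jk}\quad(g\le j<k).
\]
In all three cases, \eqref{eq:subset} and Appendix \ref{app:ref} give
\[
\Cov\big(W_\Theta^\rf(j),W_\Theta^\rf(k)\big)=\lim_n\frac{n\,|\cI_j\cap\cI_k|}{|\cI_j|\,|\cI_k|}\,V_\Theta,
\qquad
C_{k,g}=\lim_n\frac{|\cI_k\cap\cD_g|}{|\cI_k|}\,I.
\]

For \textit{discard}, the $W_\Theta^\rf(k)$ are iid $\cN(0,V_\Theta)$, and \eqref{eq:rec} reads $W_\Theta(k)=W_\Theta^\rf(k)+W_\Theta(k-1)$. Hence $\kappa_G=G$.

For the other two workflows, $C_{k,g}=I/k$ when $g\le k$, and the covariance above is $V_\Theta/k$ when $j<k$. When $j=k$, it is $V_\Theta/k$ for \textit{augment} and $V_\Theta$ for \textit{augment-subsample}. In law, we may therefore write
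\[
W_\Theta^\rf(k)=\frac{\xi_1+\dots+\xi_k}k+e_k,
\]
where all the $\xi_k$ and $e_k$ are independent and $\xi_k\sim\cN(0,V_\Theta)$. Here $e_k=0$ for \textit{augment}, and $e_k\sim\cN(0,(1-1/k)V_\Theta)$ for \textit{augment-subsample}.

Put $e_0=0$ and $M_k=W_\Theta(k)-e_k$. Then \eqref{eq:rec} reads $kM_k=\sum_{g\le k}(\xi_g+M_{g-1}+e_{g-1})$. Subtracting consecutive equations gives $M_k=M_{k-1}+(\xi_k+e_{k-1})/k$, so
\[
W_\Theta(G)=\sum_{k=1}^G\frac{\xi_k}k+\sum_{k=2}^G\frac{e_{k-1}}k+e_G.
\]
For \textit{augment}, this gives $\kappa_G=\sum_{k\le G}k^{-2}$. For \textit{augment-subsample}, the terms $e_k$ contribute a further
\[
\sum_{k=2}^G\frac{k-2}{k^2(k-1)}+1-\frac1G
=\sum_{k=2}^G\Big(\frac2{k^2}-\frac1{k(k-1)}\Big)+1-\frac1G
=2\sum_{k=2}^G\frac1{k^2}.
\]
Hence $\kappa_G=3\sum_{k\le G}k^{-2}-2$. \qed

\end{document}
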